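\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ov}{\operatorname{ov}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\oP}{o_{\mathrm P}}

\title{Segregation Without Clustering:\\ The Flip Schelling Process on Diluted Random Geometric Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Flip Schelling Process (FSP), agents on a graph start with independent fair types and simultaneously adopt the majority type of their neighbors. A single round segregates random geometric graphs but not sparse Erd\H{o}s--R\'enyi graphs, and this has been attributed to the large common neighborhoods of the former. We show that the iterated process does not need common neighborhoods.

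We keep each edge of a two-dimensional random geometric graph with probability $p$. Assume that the radius tends to zero, that the resulting expected degree $d$ tends to infinity, and that $d^{1-T}\ll p\ll d^{2-T}$ for a fixed integer $T\ge2$. Then almost no edge lies on a cycle of length at most $T$. We prove that the fraction of monochrome edges stays at $1/2+o(1)$ for $T-1$ rounds. In round $T$ it jumps to an explicit constant $m_T$, while each type still holds about half of the vertices. As $T$ grows, $1-m_T\sim 2\sqrt2/(3\pi\sqrt T)$, so stronger dilution makes segregation start later but at a higher level. The fraction never again drops below $1-6(1-m_T)-o(1)$.

The result follows from a theorem on all random graphs with independent edges, edge probabilities $O(d/n)$, and expected degrees $(1+o(1))d$. If $d^{T-1}\ll n\ll d^T$ for a fixed $T\ge2$, then $T$ rounds of majority agree, at almost all vertices, with the sign of $T$ rounds of linear averaging in the expected graph.
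\end{abstract}

\section{Introduction}

Schelling~\cite{Sch} proposed that residential segregation can arise from mild preferences about one's immediate neighbors. In his model, agents of two types live on a grid and move when too few of their neighbors are like them. Rigorous results on this model and its variants mostly concern rings and grids~\cite{BIKK,HS,IKLZ,OF}. Much less is known about which properties of the underlying graph are responsible for segregation.

Bl\"asius, Friedrich, Krejca, and Molitor~\cite{BFKM} approached this question through the \emph{Flip Schelling Process} (FSP). Every agent receives a uniformly random type, and then all agents simultaneously take the majority type of their neighbors. They measure segregation by the fraction of \emph{monochrome} edges, whose endpoints have equal types. After one round, this fraction exceeds $\frac12$ by a constant on random geometric graphs, whereas it is $\frac12+o(1)$ on sparse Erd\H{o}s--R\'enyi graphs. Their explanation is clustering: adjacent vertices of a geometric graph share many neighbors, and these pull both in the same direction.

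However, the two graph models differ in two respects. One has geometry and clustering, and the other has neither. A single round cannot tell these features apart, since it only sees direct neighbors. We therefore ask whether geometry still produces segregation when clustering is removed and the process is allowed to continue.

The iterated FSP is also known as \emph{majority dynamics}. On Erd\H{o}s--R\'enyi graphs of degree $d$, it amplifies the small initial majority until there is consensus. This was shown for $d\gg\sqrt n$ in~\cite{BCOTT,FKM} and for $d\gg n^{2/5}\log n$ in~\cite{CKLT}. Sparser graphs need more rounds, which is difficult because every round uses the same edges. Goel and Sah~\cite{GS} recently analyzed sparse Erd\H{o}s--R\'enyi graphs by revealing degrees round by round. Dumitriu, Ju, and Wang~\cite{DJW} study stochastic block models and ask about geometric graphs. For spatial scale-free networks, Bierwirth and Lengler~\cite{BL} analyze a mean-field model in which the neighborhoods are redrawn in each round.

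We consider \emph{diluted} (or soft~\cite{Pen}) random geometric graphs, in which two vertices within distance $r$ are adjacent with probability $p$. This family contains both models of~\cite{BFKM}, for $p=1$ and for large $r$, respectively. For $r\to0$ and $p\to0$, it has geometry but vanishing clustering. Suppose that $r\to0$, that the expected degree $d$ tends to infinity, and that $d^{1-T}\ll p\ll d^{2-T}$ for a fixed $T\ge2$. We prove that the edges show no segregation before round $T$, and that in round $T$ the monochrome fraction jumps to an explicit constant $m_T=1-\Theta(T^{-1/2})$. It remains $1-O(T^{-1/2})$ forever, cf.\ Theorem~\ref{thm:main}. Taking $T$ large gives graphs with hardly any short cycles on which the FSP makes nearly all edges monochrome while the two types are equally frequent.

We derive this from a general framework, cf.\ Theorem~\ref{thm:general}. It applies to random graphs with independent edges, nearly equal expected degrees $n^{\varepsilon}\le d\ll n$, and edge probabilities $O(d/n)$. It shows that local averages of the types evolve linearly and grow by a factor of order $\sqrt d$ per round, until they are large enough to decide the votes. The pattern that emerges is the sign of a smoothed copy of the initial noise. Such a picture was proposed for phase ordering by Ohta, Jasnow, and Kawasaki~\cite{OJK}, and it was established for the Allen--Cahn equation by Hairer, L\^e, and Rosati~\cite{HLR}. Without geometry, the same mechanism leads to near-consensus, cf.\ Section~\ref{sec:er}.

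The proof has two main ingredients. First, we show that flipping a single initial type causes an avalanche whose size and spatial distribution are almost deterministic. The Efron--Stein inequality then forces linearity, in the spirit of second-order Poincar\'e inequalities~\cite{Cha}. Second, we reveal an edge only when it could decide a vote. This leaves almost all edges of a given vertex independent of the past. The limit law that we obtain for a single agent is the cavity process of Kanoria and Montanari~\cite{KM}, who found it, together with the amplification by $\sqrt d$, on regular trees.

Overall, in this range of parameters the lack of clustering delays segregation but does not prevent it. Our proof requires $T$ to be fixed. Moreover, we show that the two types stay equally frequent only for $o(1/r)$ rounds.

\section{Model and Preliminaries}

Limits are taken for $n\to\infty$, and all estimates are uniform in the vertices involved. We write $f\ll g$ for $f=o(g)$, and $[x..y]$ for the integers from $x$ to $y$. An event holds \emph{with high probability} (w.h.p.) if its probability is $1-o(1)$. By $\oP(y)$ we denote a random variable whose ratio to $y$ tends to $0$ in probability.

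A \emph{diluted random geometric graph} $G\sim\mathcal G(n,r,p)$ has $n$ independent uniform points of the two-dimensional unit torus as its vertices. Two distinct vertices are \emph{close} if their distance is at most $r$. Each close pair is an edge with probability $p$, independently. A vertex is close to $N=(n-1)\pi r^2$ others in expectation, and its expected degree is $d=pN$. Given the positions, we set $p_{uv}=p$ for close pairs and $p_{uv}=0$ otherwise.

More generally, let each pair $\{u,v\}$ of $n$ vertices be an edge with probability $p_{uv}$, independently, and let $e_{uv}$ be the indicator of this edge. We call such a random graph \emph{balanced} with degree $d$ if, for some constants $C,\varepsilon_0>0$ and all $u,v$,
\[
p_{uv}\le Cd/n,\qquad \sum\nolimits_w p_{vw}=(1+o(1))d,\qquad n^{\varepsilon_0}\le d\ll n .
\]
In both models, $P$ is the symmetric matrix with entries $P_{uv}=p_{uv}/d$. In a balanced graph, every fixed power $P^k$ with $k\ge1$ has entries $O(1/n)$ and row sums $1+o(1)$.

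The types are $+1$ and $-1$. The initial types $\sigma_0(v)$ and the tie-breaking \emph{coins} $c_s(v)$ are independent uniform signs. For $s\ge0$, the FSP is given by
\[
h_s(v)=\tfrac12c_s(v)+\sum\nolimits_u e_{uv}\,\sigma_s(u),\qquad \sigma_{s+1}(v)=\sgn h_s(v).
\]
Thus $\sigma_s$ is the configuration after round $s$. We call $h_s(v)\in\mathbb Z+\frac12$ the \emph{margin} of $v$, and we speak of a \emph{near-tie} if it is bounded by a constant. The \emph{history} of $v$ up to time $t$ is $(\sigma_0(v),\dots,\sigma_t(v))\in\cH_t:=\{-1,1\}^{[0..t]}$.

For balanced graphs, an event has \emph{overwhelming probability} if it fails with probability $O(n^{-K})$ for every $K$. We write $X\prec y$ if, for every $\varepsilon>0$, we have $|X|\le n^\varepsilon y$ with overwhelming probability. We only use this when $|X|$ and $1/y$ are at most polynomial in $n$. It is then equivalent to $\|X\|_q\le n^{o(1)}y$ for every fixed $q$.

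\subsection{Useful Technical Lemmas}

We use two known results. The first is the Efron--Stein inequality and its extension to higher moments. The second is the local limit theorem for sums of Bernoulli variables.

\begin{lemma}[{\cite[Theorem 2]{BBLM}}]\label{lem:es}
Let $M$ be a bounded function of finitely many independent random variables, and let $M_i$ result from resampling the $i$-th one. Let $\cV=\sum_i\E'[(M-M_i)^2]$, where $\E'$ averages over the resampling only. Then $\mathrm{Var}[M]\le\E[\cV]$. Moreover, for each $q\ge2$ there is a constant $C_q$ with $\|M-\E[M]\|_q\le C_q\|\sqrt{\cV}\|_q$.
\end{lemma}

\begin{lemma}[see~\cite{Pit}]\label{lem:llt}
Let $X$ be a sum of independent Bernoulli variables with mean $\lambda$ and variance $s^2>0$, and let $\varphi$ be the standard normal density. Then $\sup_{k\in\mathbb Z}|s\Pr[X=k]-\varphi((k-\lambda)/s)|=O(1/s)$.
\end{lemma}

Next, we show that the neighborhoods within a small set hardly overlap. For a vertex set $D$, let $\deg_D(u)$ be the number of neighbors of $u$ in $D$, and let $\ov(D)=\sum_u\deg_D(u)\,\one[\deg_D(u)\ge2]$.

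\begin{lemma}\label{lem:overlap}
In a balanced graph, with overwhelming probability, all sets $D$ with $|D|\le n/d$ satisfy $\ov(D)\le O(|D|^2d^2/n)+|D|\log^2n$.
\end{lemma}
\begin{proof}
Fix $D$ with $|D|=k\ge1$, and let $\mu=Ckd/n\le C$. For $u\notin D$, we have $\Pr[\deg_D(u)=j]\le\mu^j/j!$. Hence the summand $Y_u$ of $u$ satisfies $\E[\exp(Y_u)]\le1+O(\mu^2)$. These summands are independent of each other and of the edges inside $D$. The vertices of $D$ contribute at most twice the number of edges inside $D$, which has exponential moment $\exp(O(k^2d/n))$. Thus $\E[\exp(\ov(D))]\le\exp(O(k^2d^2/n))$. By Markov's inequality, the bound fails for $D$ with probability at most $\exp(-k\log^2n)$. There are at most $n^k$ sets of size $k$.
\end{proof}

\section{Monochrome Edges in Diluted Random Geometric Graphs}

Let $\kappa_j$ be the density of the sum of $j$ independent uniform points of the unit disk, and define
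\[
\rho_T(z)=\frac{\kappa_{2T}(z)}{\kappa_{2T}(0)},\qquad m_T=\frac12+\frac1{\pi^2}\int_{|z|\le1}\arcsin\rho_T(z)\,\mathrm dz .
\]
This section is devoted to our main theorem.

\begin{theorem}\label{thm:main}
Fix an integer $T\ge2$. Let $G\sim\mathcal G(n,r,p)$ with $r\to0$, $d\to\infty$, and $d^{1-T}\ll p\ll d^{2-T}$. Then the following holds w.h.p.
\begin{enumerate}
\item After each round $t<T$, the fraction of monochrome edges is $\frac12+o(1)$.
\item After round $T$, all but $o(n)$ vertices $v$ have type $\sgn (P^T\sigma_0)(v)$, and the fraction of monochrome edges is $m_T+o(1)$.
\item Simultaneously for all $t\ge T$, the fraction of monochrome edges after round $t$ is at least $1-6(1-m_T)-o(1)$.
\item For any given $t=o(1/r)$, each type holds $(\frac12+o(1))n$ vertices after round $t$.
\end{enumerate}
Moreover, $m_T>\frac12$, and $1-m_T\sim\frac{2\sqrt2}{3\pi\sqrt T}$ as $T\to\infty$.
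\end{theorem}

The condition on $p$ is equivalent to $d^{T-1}\ll N\ll d^T$. An edge lies on at most $N^{\ell-2}p^{\ell-1}=pd^{\ell-2}$ cycles of length $\ell$ in expectation, which is $o(1)$ for $\ell\le T$. In particular, for $T\ge3$, almost all common neighborhoods of adjacent vertices are empty.

Locally, $\mathcal G(n,r,p)$ looks like a balanced graph on $\Theta(N)$ vertices. Theorem~\ref{thm:main} will therefore follow from the next result.

\begin{theorem}\label{thm:general}
For each $T\ge1$, there are a constant $\gamma_{T-1}>0$ and an odd continuous function $F_T\colon\mathbb R\to[-1,1]$ with $F_T(x)\to1$ as $x\to\infty$ such that the following holds. Consider a balanced graph with $d^{T-1}\ll n$, and let
\[
\mu_v=\gamma_{T-1}\,d^{T/2}\,(P^T\sigma_0)(v).
\]
Let $U$ be a set of boundedly many vertices, and prescribe the graph induced on $U$ arbitrarily. Then the law of $(\sigma_T(v))_{v\in U}$, given the initial types outside $U$, has total variation distance $\oP(1)$ from the law of independent signs with means $F_T(\mu_v)$.
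\end{theorem}

We prove Theorem~\ref{thm:general} by induction over the rounds, in four steps. (1)~We define a limit law for the history and the near-ties of an agent, and we use it to state the induction hypothesis. (2)~The hypothesis implies that near-ties are rare, so a local change causes only a small avalanche. (3)~It also determines the avalanche of one initial type to first order, which makes local averages linear. (4)~Control of the local averages yields the hypothesis for the next round. Up to Section~\ref{sec:final}, the graph is balanced.

\subsection{A Limit Law for a Single Agent}

We define weights $\nu(a)>0$ and $\nu_i(a)>0$ for $a\in\cH_t$ and $0\le i<t$. The weight $\nu(a)$ will be the limiting probability of the history $a$, and $\nu_i(a)$ will be its density jointly with a near-tie at time $i$.

Let $\nu=\frac12$ on $\cH_0$. Given the weights on $\cH_t$, let $(Z_0,\dots,Z_t)$ be a centered Gaussian vector, and let $R(s,i)$ be numbers, with
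\[
\E[Z_sZ_{s'}]=\sum_{b\in\cH_t}b_sb_{s'}\,\nu(b),\qquad R(s,i)=\sum_{b\in\cH_t}b_sb_{i+1}\,\nu_i(b)\quad(s\le t,\ i<t).
\]
The covariance matrix is nonsingular because $\nu$ is positive on all of $\cH_t$. For $a\in\cH_{t+1}$ and $s\le t$, let
\[
H^a_s=Z_s+\sum_{i<s}R(s,i)\,a_i .
\]
This models the margin divided by $\sqrt d$. The sum is the agent's own influence, returned by its neighbors. With $f_i^a$ denoting the density of $H_i^a$, we set
\begin{align*}
\nu(a)&=\tfrac12\Pr\big[a_{s+1}H_s^a>0\text{ for all }s\le t\big],\\
\nu_i(a)&=\tfrac12f_i^a(0)\Pr\big[a_{s+1}H_s^a>0\text{ for all }s\le t,\ s\ne i\ \big|\ H_i^a=0\big]\qquad(i\le t).
\end{align*}

The following properties hold by induction on $t$. All weights are positive and invariant under $a\mapsto-a$. Since $H_s^a$ depends on $a$ only through $a_0,\dots,a_{s-1}$, summing $\nu$ or $\nu_i$ with $i<t$ over $a_{t+1}$ returns the weights on $\cH_t$, while $\nu_t$ does not depend on $a_{t+1}$. Consequently, the covariances and $R(s,i)$ do not depend on the horizon $t$, and $R(s,i)=0$ for $s\le i$. We define
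\[
\beta_s=\sum_{a\in\cH_{s+1}}\nu_s(a),\qquad \gamma_t=\prod_{s<t}\beta_s .
\]
For example, $\gamma_0=1$ and $\gamma_1=\sqrt{2/\pi}$. Finally, let $\nu^x$ be defined like $\nu$ on $\cH_{t+1}$, but with $H_t^a$ replaced by $H_t^a+x$, and let $F_{t+1}(x)=\sum_aa_{t+1}\nu^x(a)$. This function is odd and continuous, and it tends to $1$ as $x\to\infty$.

A \emph{scenario of size $m$} modifies the process on a set $U$ of at most $m$ vertices. The graph induced on $U$ is replaced by a prescribed one, and some vertices of $U$ are \emph{pinned}, i.e., they follow a prescribed sequence of types from time $0$ on. The unmodified process is called \emph{free}. For $t\ge-1$, our induction hypothesis reads as follows.

\begin{quote}
$(L_t)$\quad For every fixed $m$, the following holds uniformly over all scenarios of size $m$. For each unpinned $v\in U$, choose $a^v\in\cH_{t+1}$, a set $J_v\subseteq[0..t]$, and, for each $s\in J_v$, a value $j_{v,s}\in\mathbb Z+\frac12$ of sign $a^v_{s+1}$ with $|j_{v,s}|\le m$. Let $A$ be the event that each unpinned $v\in U$ has history $a^v$ and margins $h_s(v)=j_{v,s}$ for $s\in J_v$. With $k=\sum_v|J_v|$, we have $\Pr[A]=O(d^{-k/2})$. If all $|J_v|\le1$, then
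\[
d^{k/2}\Pr[A]=\prod\nolimits_v\nu_{J_v}(a^v)+o(1),\qquad\text{where }\nu_\emptyset=\nu\text{ and }\nu_{\{s\}}=\nu_s .
\]
\end{quote}

In particular, $(L_t)$ says that $h_t(v)$ takes each bounded value with probability $(\beta_t/2+o(1))/\sqrt d$. The statement $(L_{-1})$ is trivial. \emph{In the next three subsections, we fix $t\ge0$ and assume that $d^t\ll n$ and that $(L_s)$ holds for all $s<t$.}

\subsection{Few Near-Ties Yield Small Avalanches}

In this subsection and the next one, $\sigma$ is the free process.

\begin{lemma}\label{lem:ties}
For fixed $m$ and $s<t$, let $X_{v,s}=\sum_ue_{uv}\one[|h_s(u)|\le m]$ and $Y_{v,s}=\sum_up_{uv}\one[|h_s(u)|\le m]$. For every fixed $k$, both have $k$-th moment $O(d^{k/2})$. In particular, $X_{v,s},Y_{v,s}\prec\sqrt d$.
\end{lemma}
\begin{proof}
Expand the $k$-th power and consider a term with $\ell\le k$ distinct vertices $u_1,\dots,u_\ell$. By $(L_{t-1})$ with $U=\{v,u_1,\dots,u_\ell\}$, its expectation is $O(d^{-\ell/2})\prod_ip_{u_iv}$. These terms add up to $O(d^{\ell/2})$.
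\end{proof}

A \emph{perturbation at $U$ from time $s_0$} is a sequence of configurations $\sigma'_0,\dots,\sigma'_t$ that equals $\sigma$ before time $s_0$ and in which every vertex outside $U$ follows the FSP with its original initial type, neighbors, and coins. Its \emph{avalanche} consists of the sets $D_s=\{u:\sigma'_s(u)\ne\sigma_s(u)\}$.

\begin{lemma}\label{lem:avalanche}
Fix $m$ and $s_0\le s\le t$. The maximum of $|D_s|$ over all perturbations from time $s_0$ at sets of at most $m$ vertices is $\prec d^{(s-s_0)/2}$.
\end{lemma}
\begin{proof}
We have $D_{s_0}\subseteq U$. Each vertex of $D_{s_0+1}\setminus U$ is a neighbor of $U$ with $|h_{s_0}|\le2m$. Thus Lemma~\ref{lem:ties} gives $|D_{s_0+1}|\prec\sqrt d$.

Now suppose that $|D_s|\prec d^{i/2}$, where $s<t$ and $i=s-s_0\ge1$. A vertex of $D_{s+1}\setminus U$ either has at least two neighbors in $D_s$, or it has exactly one and satisfies $|h_s|\le2$. Hence
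\[
|D_{s+1}|\le m+\ov(D_s)+|D_s|\max\nolimits_vX_{v,s}.
\]
With overwhelming probability, $|D_s|\le d^i\le n/d$. Lemma~\ref{lem:overlap} then gives
\begin{equation}\label{eq:ov}
\ov(D_s)\prec d^{i+2}/n+d^{i/2}.
\end{equation}
Since $d^{i+2}/n\le d\le d^{(i+1)/2}$, we get $|D_{s+1}|\prec d^{(i+1)/2}$. The events that we used concern only the graph and the free process, so the bounds hold for all perturbations at once.
\end{proof}

\begin{lemma}\label{lem:conc}
Let $f\colon\cH_t\to[-1,1]$ and $M=\sum_xP_{vx}f(\sigma_0(x),\dots,\sigma_t(x))$.
\begin{enumerate}
\item[(a)] The contribution of the coins and edges to the sum $\cV$ of Lemma~\ref{lem:es} is $\prec d^{t-1/2}/n$.
\item[(b)] $M-\E[M]\prec\sqrt{d^t/n}$.
\item[(c)] $M$ converges in $L^2$ to $\sum_{a\in\cH_t}\nu(a)f(a)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Changing a coin, or toggling a pair $\{u,w\}$, is a perturbation from time $1$. By Lemma~\ref{lem:avalanche}, it changes $M$ by $\prec d^{(t-1)/2}/n$. There are $tn$ relevant coins. Toggling $\{u,w\}$ has no effect unless $u$ or $w$ has $|h_s|\le1$ for some $s<t$. Resampling toggles the pair with probability at most $e_{uw}+p_{uw}$. By Lemma~\ref{lem:ties}, these probabilities add up to $\prec n\sqrt d$ over the pairs that can have an effect. This proves~(a).

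Changing one of the $n$ initial types changes $M$ by $\prec d^{t/2}/n$. Hence $\cV\prec d^t/n$, and Lemma~\ref{lem:es} yields~(b). For~(c), compute $\E[M]$ and $\E[M^2]$ from $(L_{t-1})$ with $|U|\le2$ and $k=0$.
\end{proof}

\subsection{Predictable Avalanches Yield Linear Averages}

\begin{lemma}\label{lem:linear}
For every vertex $v$,
\[
\E\Big[\big((P\sigma_t)(v)-\gamma_td^{t/2}(P^{t+1}\sigma_0)(v)\big)^2\Big]=o(d^t/n).
\]
\end{lemma}
\begin{proof}
The case $t=0$ is trivial, so let $t\ge1$. Let $\Delta$ be the difference in the statement. Negating all initial types and coins shows that $\E[\Delta]=0$. We bound the variance of $\Delta$ with Lemma~\ref{lem:es}. By Lemma~\ref{lem:conc}(a), the coins and edges contribute $o(d^t/n)$.

Now flip the initial type $b=\sigma_0(y)$ of a vertex $y$, and let $D_0=\{y\},D_1,\dots,D_t$ be the avalanche. The FSP is monotone, so every affected type changes from $b$ to $-b$. Thus $\Delta$ changes by $\pm2\delta_y$, where
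\[
\delta_y=\sum_{x\in D_t}P_{vx}-\gamma_td^{t/2}(P^{t+1})_{vy}.
\]
It suffices to show that $\|\delta_y\|_2=o(d^{t/2}/n)$.

\paragraph{The avalanche is close to a count of walks.}
Call $u$ \emph{critical at time $s$} if $b\,h_s(u)\in\{\frac12,\frac32\}$. A vertex without a neighbor in $D_s$ is not in $D_{s+1}$. A vertex with exactly one neighbor in $D_s$ is in $D_{s+1}$ if and only if it is critical at time $s$. Let $A_s$ be the matrix with entries $(A_s)_{uw}=e_{uw}\one[u\text{ is critical at time }s]$. Then the vector $\one_{D_{s+1}}-A_s\one_{D_s}$ has $\ell^1$-norm at most $\ov(D_s)$, and $\ov(D_0)=0$. By Lemma~\ref{lem:ties}, all column sums of $A_s$ are $\prec\sqrt d$. Define
\[
W=(PA_{t-1}\cdots A_0)_{vy},\qquad W'=\sum_{x\in D_t}P_{vx}-W .
\]
For $t=1$, we have $W'=0$. For $t\ge3$, telescoping and~\eqref{eq:ov} give
\[
W'\prec\frac1n\sum_{s=1}^{t-1}d^{(t-1-s)/2}\Big(\frac{d^{s+2}}n+d^{s/2}\Big)=O\bigg(\frac{d^{t/2}}n\Big(\frac{d^{(t+2)/2}}n+\frac1{\sqrt d}\Big)\bigg)=O\Big(\frac{d^{(t-1)/2}}n\Big).
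\]
For $t=2$, we have $|W'|=O(\ov(D_1)/n)$ and $|D_1|\le X_{y,0}$. Lemma~\ref{lem:overlap} and the moment bounds of Lemma~\ref{lem:ties} give $\|\ov(D_1)\|_2=O(d^3/n+\sqrt d\log^2n)=o(d)$. In all cases, $\|W'\|_2=o(d^{t/2}/n)$.

\paragraph{The count of walks is concentrated.}
Summing over all sequences $y=v_0,v_1,\dots,v_t$, we have
\[
W=\sum P_{vv_t}\prod_{i=1}^te_{v_{i-1}v_i}\,\one[v_i\text{ is critical at time }i-1].
\]
Suppose that the vertices of a sequence are distinct and that its edges are present. By $(L_{t-1})$, summed over the histories, the $t$ criticality events hold with probability $(\gamma_t+o(1))d^{-t/2}$. For two such sequences that share only $y$, the probability is $(\gamma_t^2+o(1))d^{-t}$. Each step of $P$ hits a given vertex with weight $O(1/n)$, so requiring distinct vertices changes the resulting sums of products of $P$ only in lower-order terms. Hence these sequences contribute
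\[
\gamma_td^{t/2}(P^{t+1})_{vy}+o(d^{t/2}/n)\qquad\text{and}\qquad\big(\gamma_td^{t/2}(P^{t+1})_{vy}\big)^2+o(d^t/n^2)
\]
to $\E[W]$ and $\E[W^2]$, respectively.

Group the remaining terms by their pattern of coinciding vertices. Suppose that a pattern has $k$ distinct vertices other than $y$. Summing along a spanning tree shows that its edges have total weight $O(d^k)$. Each of the $k$ vertices is critical at least once, which has probability $O(d^{-k/2})$ by $(L_{t-1})$. The pattern therefore contributes $O(d^{k/2}/n)$ with $k<t$ to $\E[W]$, or $O(d^{k/2}/n^2)$ with $k<2t$ to $\E[W^2]$. Both are negligible. Thus $\|W-\gamma_td^{t/2}(P^{t+1})_{vy}\|_2=o(d^{t/2}/n)$, which completes the proof.
\end{proof}

\subsection{Linear Averages Yield Few Near-Ties}

We now determine the margins up to time $t$. Let $\omega_s=\sqrt{d^s/n}$. For $s\ge1$, the variable $d^{s/2}(P^s\sigma_0)(v)$ has standard deviation $\Theta(\omega_s)$. The next lemma shows that the margins of pinned vertices are, up to a predictable shift, sums of independent variables.

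\begin{lemma}\label{lem:reveal}
Consider a scenario of fixed size $m$ in which every $v\in U$ is pinned to a sequence $a^v$. There is a $\sigma$-algebra $\cF$, which determines the initial types outside $U$, such that for all $v\in U$ and $s\le t$,
\begin{equation}\label{eq:decomp}
h_s(v)=\sum_{b\in\cH_t}b_s\,(n_{v,b}-\lambda_{v,b})+\sqrt d\,\xi_{v,s}.
\end{equation}
Here $\lambda_{v,b}$ and $\xi_{v,s}$ are $\cF$-measurable. Given $\cF$, the $n_{v,b}$ are independent, and $n_{v,b}$ is a sum of independent Bernoulli variables with mean $\lambda_{v,b}$ and variance $(1-o(1))\lambda_{v,b}$. Moreover:
\begin{enumerate}
\item[(a)] $\lambda_{v,b}/d=\nu(b)+\oP(1)$. If $d^{t+1}\le n$, then $\lambda_{v,b}\ge\nu(b)d/2$ with overwhelming probability.
\item[(b)] With $\sigma_0$ denoting the initial types of the free process,
\[
\xi_{v,s}=\sum_{i<s}R(s,i)\,a_i^v+\gamma_sd^{(s+1)/2}(P^{s+1}\sigma_0)(v)+\oP(1+\omega_{s+1}).
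\]
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\sigma'$ for the types in the scenario and $h$ for its margins. It is a perturbation at $U$, from time $0$, of the free process $\sigma$. Let $D_s$ be its avalanche.

\paragraph{Revealing only the edges that matter.}
Reveal all coins, the initial types outside $U$, and all pairs disjoint from $U$. For $s=0,\dots,t-1$, suppose that $\sigma'_s$ is known. For each $w\notin U$, we then know the margin $h_s^\circ(w)$ that $w$ has without the votes from $U$. If $|h^\circ_s(w)|>m$, these votes cannot change $\sigma'_{s+1}(w)$. Otherwise, we reveal all pairs between $w$ and $U$. In either case, $\sigma'_{s+1}(w)$ is now known.

Let $Q$ be the set of vertices whose pairs with $U$ were revealed, and let $\cF$ be generated by all revealed information. It determines all histories up to time $t$. Each decision to reveal a pair depended only on earlier information. Hence, given $\cF$, the unrevealed pairs are independent and have their original probabilities, which are $o(1)$.

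Let $n_{v,b}$ be the number of neighbors of $v$ outside $Q\cup U$ with history $b$, and let $\lambda_{v,b}$ be its conditional mean. Then~\eqref{eq:decomp} holds with an $\cF$-measurable shift
\begin{equation}\label{eq:shift}
\sqrt d\,\xi_{v,s}=d\,(P\sigma'_s)(v)+\sum_{w\in Q}(e_{vw}-p_{vw})\,\sigma'_s(w)+O(1).
\end{equation}

\paragraph{The means.}
We compare $\lambda_{v,b}/d$ with the average $M$ of Lemma~\ref{lem:conc}, where $f$ is the indicator of $b$. They differ by at most the total weight $\sum_wP_{vw}$ of the vertices $w$ in $U$, in $Q$, or in the avalanche. The avalanche has weight $\prec d^{t/2}/n\le n^{-1/2}$.

A vertex of $Q$ has, for some $s<t$, either a free margin of absolute value at most $2m$ or a neighbor in $D_s$. The vertices of the first kind have weight $\prec d^{-1/2}$ by Lemma~\ref{lem:ties}. All degrees are at most $2d$ with overwhelming probability. Thus the vertices of the second kind have weight $O(d/n)$ if $t=1$, and weight $\prec d^{(t+1)/2}/n\le d^{-1/2}$ if $t\ge2$. So $\lambda_{v,b}/d=M+o(1)$ with overwhelming probability, and (a) follows from Lemma~\ref{lem:conc}(b) and~(c).

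\paragraph{The shifts.}
We have $(P\sigma'_s)(v)-(P\sigma_s)(v)\prec d^{s/2}/n$. Lemma~\ref{lem:linear}, applied at time $s$, therefore gives
\[
\sqrt d\,(P\sigma'_s)(v)=\gamma_sd^{(s+1)/2}(P^{s+1}\sigma_0)(v)+\oP(\omega_{s+1}).
\]
It remains to treat the sum over $Q$ in~\eqref{eq:shift}. For $w\notin U$, let $I_w=\one[w\in Q]\,\sigma'_s(w)$. Condition on the pairs between $w$ and $U$. This fixes the total vote $x_i\in[-m..m]$ that $w$ receives from $U$ at time $i$. We have $w\in Q$ if and only if $|h_i(w)-x_i|\le m$ for some $i<t$. This window contains $m+x_i$ positive and $m-x_i$ negative values of $\mathbb Z+\frac12$.

We apply $(L_{t-1})$ to $U\cup\{w\}$, with $w$ unpinned. The margin lies in the window at two different times with probability $O(1/d)$. Hence, under our conditioning,
\[
\sqrt d\;\E[I_w]=\sum_{i<t}\sum_{b\in\cH_t}(m+x_ib_{i+1})\,b_s\,\nu_i(b)+o(1)=\sum_{i<s}R(s,i)\,x_i+o(1),
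\]
where we used $\nu_i(-b)=\nu_i(b)$ and $R(s,i)=0$ for $i\ge s$. In the same way, $(L_{t-1})$ for $U\cup\{w,w'\}$ shows that $d\,\E[I_wI_{w'}]$ is the product of two such expressions up to $o(1)$, for $w\ne w'$. Also, $\E[I_w^2]=O(d^{-1/2})$.

Given only $e_{vw}=1$, we have $x_i=a_i^v$ for all $i$ with probability $1-o(1)$. Without conditioning, all $x_i$ vanish with probability $1-o(1)$. Computing first and second moments, we obtain the $L^2$-limits
\[
\frac1{\sqrt d}\sum_we_{vw}I_w\to\sum_{i<s}R(s,i)\,a_i^v,\qquad\frac1{\sqrt d}\sum_wp_{vw}I_w\to0 .
\]
This proves~(b).
\end{proof}

We can now close the induction.

\begin{lemma}\label{lem:step}
If $d^{t+1}\ll n$, then $(L_t)$ holds.
\end{lemma}
\begin{proof}
Take a scenario and an event $A$ as in $(L_t)$, and let $U'$ be the set of unpinned vertices of $U$. Pin each $v\in U'$ to $a^v$. The two processes coincide as long as all vertices of $U'$ follow these histories. Thus $A$ occurs if and only if every $v\in U'$ draws the initial type $a^v_0$ and, in the fully pinned process, satisfies
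\begin{equation}\label{eq:event}
\sgn h_s(v)=a^v_{s+1}\quad(s\le t),\qquad h_s(v)=j_{v,s}\quad(s\in J_v).
\end{equation}
The draws are independent of the pinned process and contribute a factor $\frac12$ each. By Lemma~\ref{lem:reveal}, the events~\eqref{eq:event} for different $v$ are independent given $\cF$. With overwhelming probability, all $\lambda_{v,b}$ are at least $\nu(b)d/2$, and we may restrict to this case.

For the upper bound, choose $|J_v|$ histories $b$ whose restrictions to $J_v$ are linearly independent, and condition on the counts $n_{v,b}$ of all other histories. By~\eqref{eq:decomp}, the equations in~\eqref{eq:event} leave at most one value for each chosen count. By Lemma~\ref{lem:llt}, the conditional probability of~\eqref{eq:event} is $O(d^{-|J_v|/2})$.

For the limit, note that $\omega_{s+1}=o(1)$ for all $s\le t$. Hence $\xi_{v,s}\to\sum_{i<s}R(s,i)a_i^v$ and $\lambda_{v,b}/d\to\nu(b)$ in probability. By the upper bound and bounded convergence, we may treat these as convergent deterministic sequences. The variables $G_b=(n_{v,b}-\lambda_{v,b})/\sqrt d$ then converge to independent centered Gaussians with variances $\nu(b)$. So $(h_s(v)/\sqrt d)_{s\le t}$ converges to $(H_s^{a^v})_{s\le t}$. If $J_v=\emptyset$, the probability of~\eqref{eq:event} thus tends to $2\nu(a^v)$.

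If $J_v=\{i\}$, let $b^+$ be the all-plus history and condition on $G_b$ for all $b\ne b^+$. The equation $h_i(v)=j_{v,i}$ prescribes one integer value for $n_{v,b^+}$, namely the one with
\[
G_{b^+}=j_{v,i}/\sqrt d-\xi_{v,i}-\sum\nolimits_{b\ne b^+}b_iG_b .
\]
By Lemma~\ref{lem:llt}, its probability times $\sqrt d$ equals the limiting density of $G_{b^+}$ at this point, up to a uniform $o(1)$. We multiply by the indicator of the sign conditions for $s\ne i$ and average over the other $G_b$. The integrand is bounded, and its limit is almost everywhere continuous because the covariance of $Z$ is nonsingular. The average therefore tends to the corresponding Gaussian integral, which is $2\nu_i(a^v)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $t=T-1$. Since $d^t\ll n$, induction with Lemma~\ref{lem:step} gives $(L_s)$ for all $s<t$, so Lemma~\ref{lem:reveal} applies. Passing to a subsequence, we may assume that $\omega_T$ converges in $[0,\infty]$.

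Fix histories $a^v\in\cH_T$ for $v\in U$, and express the event that they occur through the pinned process, as in~\eqref{eq:event}. For $s<t$, the shifts converge as before. The last shift is
\[
\xi_{v,t}=\sum_{i<t}R(t,i)\,a_i^v+\mu_v+\oP(1+\omega_T).
\]
By the central limit theorem, which holds uniformly over shifted orthants, the histories have conditional probability
\[
\prod_{v\in U}\nu^{\,\mu_v+\oP(1+\omega_T)}(a^v)+\oP(1)
\]
given $\cF$. We may drop the error in the superscript. If $\omega_T$ is bounded, this follows from the uniform continuity of $x\mapsto\nu^x(a)$. If $\omega_T\to\infty$, then $\mu_v/\omega_T$ is asymptotically normal with variance $\Theta(1)$. So the superscript tends to infinity in absolute value and w.h.p.\ has the sign of $\mu_v$, and $\nu^x(a)$ has limits as $x\to\pm\infty$.

For the same reason, we may omit from $\mu_v$ the initial types in $U$, which contribute $O(\omega_T/\sqrt n)$. The product then depends only on the initial types outside $U$. We take the conditional expectation given these types and sum over $a_0^v,\dots,a_{T-1}^v$. The claim follows from the definition of $F_T$.
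\end{proof}

\begin{corollary}\label{cor:edge}
Consider a balanced graph, a fixed $T\ge1$, and an edge $\{u,v\}$ on whose presence we condition.
\begin{enumerate}
\item[(a)] If $d^T\ll n$, then the edge is monochrome after round $T$ with probability $\frac12+o(1)$.
\item[(b)] If $d^{T-1}\ll n\ll d^T$, then w.h.p.\ $\sigma_T(v)=\sgn(P^T\sigma_0)(v)$, with or without the conditioning. The edge is monochrome after round $T$ with probability
\[
\frac12+\frac1\pi\arcsin\frac{(P^{2T})_{uv}}{\sqrt{(P^{2T})_{uu}(P^{2T})_{vv}}}+o(1).
\]
\end{enumerate}
\end{corollary}
\begin{proof}
In case (a), $F_T(\mu_v)=\oP(1)$. In case (b), $F_T(\mu_v)=\sgn\mu_v+\oP(1)$. The sums $(P^T\sigma_0)(u)$ and $(P^T\sigma_0)(v)$ have coefficients $O(1/n)$, variances $\Theta(1/n)$, and covariance $(P^{2T})_{uv}$. Thus they are asymptotically jointly normal. Two centered jointly normal variables with correlation $\rho$ have equal signs with probability $\frac12+\frac1\pi\arcsin\rho$.
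\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:final}

We return to $G\sim\mathcal G(n,r,p)$ with $d^{T-1}\ll N\ll d^T$.

\paragraph{The graph is locally balanced.}
For a vertex $u$, consider the square of side $(2T+10)r$ centered at $u$. Divide it into cells of side $\varepsilon r$, where $\varepsilon\to0$ slowly. Call $u$ \emph{typical} if every cell contains $(1\pm\varepsilon)\varepsilon^2N/\pi$ vertices. Since $N\to\infty$, Chernoff's bound shows that $u$ is typical w.h.p., also if we condition on another given vertex being close to it. Hence, w.h.p., there are only $o(n)$ atypical vertices and only $o(nN)$ close pairs with an atypical vertex. In particular, $\sum_{u,v}p_{uv}=(1+o(1))nd$.

Condition on the positions, let $u$ be typical, and let $v$ be close to $u$. Glue the opposite sides of the square around $u$, and form the diluted geometric graph on this small torus. It has $\Theta(N)$ vertices and is balanced with degree $d$. The histories of $u$ and $v$ up to time $T$, and the values of $P^T\sigma_0$ at $u$ and $v$, depend only on the part of the graph within distance $(T+1)r$ of $u$. They are thus unaffected by the gluing, and Corollary~\ref{cor:edge} applies.

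\paragraph{The first $T$ rounds.}
We have $P_{uv}=\frac\pi N\kappa_1((u-v)/r)$ for $u\ne v$. Riemann sums over the cells give, for typical $u$,
\[
(P^{2T})_{uv}=\frac\pi N\Big(\kappa_{2T}\Big(\frac{u-v}r\Big)+o(1)\Big),
\]
and likewise for the two diagonal entries. So an edge $\{u,v\}$ is monochrome with probability $\frac12+o(1)$ after each round $t<T$, and with probability $\frac12+\frac1\pi\arcsin\rho_T((u-v)/r)+o(1)$ after round $T$. The vectors $(u-v)/r$ are asymptotically uniform in the unit disk, so the latter probabilities average to $m_T+o(1)$.

Given the positions, the events that two pairs form monochrome edges after round $t\le T$ are independent if the pairs are more than $(2T+4)r$ apart. Thus the conditional variance of the number of monochrome edges is at most the conditional expectation of the number of ordered pairs of edges within that distance. This number has expectation $O(r^2n^2d^2+nd^2)=o(n^2d^2)$. Chebyshev's inequality gives the fractions in statements~1 and~2. The claim about the types in statement~2 follows from Corollary~\ref{cor:edge}(b) and Markov's inequality.

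\paragraph{Monochrome edges persist.}
For configurations $x$ and $y$, define the sums over ordered pairs
\[
\Phi(x,y)=\frac1{nd}\sum_{u,v}e_{uv}\one[x_u\ne y_v],\qquad\overline\Phi(x,y)=\frac1{nd}\sum_{u,v}p_{uv}\one[x_u\ne y_v].
\]
The fraction of edges that are not monochrome in $x$ is $\Phi(x,x)+o(1)$. The function $\Phi$ is the potential of Goles and Olivos~\cite{GO}. It is symmetric, and $\sigma_{t+1}$ minimizes $\Phi(\sigma_t,\cdot)$. Hence $\Phi(\sigma_t,\sigma_{t+1})$ is non-increasing in $t$, and for all $t\ge T$,
\begin{equation}\label{eq:potential}
\Phi(\sigma_t,\sigma_{t+1})\le\Phi(\sigma_T,\sigma_{T+1})\le\Phi(\sigma_T,\sigma_T)=1-m_T+o(1).
\end{equation}
By Bernstein's inequality and a union bound over the $4^n$ pairs $(x,y)$, w.h.p.\ $|\Phi-\overline\Phi|=O(d^{-1/2})$ everywhere.

Two disks of radius $r$ whose centers are at most $r$ apart share at least a fraction $\frac23-\frac{\sqrt3}{2\pi}>0.39$ of their area. So if $u$ is typical and $v$ is close to it, then at least $0.39N$ vertices $w$ are close to both. If $x_u\ne x_v$, then each such $w$ has $x_u\ne y_w$ or $x_v\ne y_w$. A given pair occurs at most $(1+o(1))N$ times in the role of $(u,w)$, and at most $(1+o(1))N$ times in the role of $(v,w)$. Therefore
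\[
0.39\,\overline\Phi(x,x)\le2\,\overline\Phi(x,y)+o(1)\qquad\text{for all }x,y .
\]
Taking $x=\sigma_t$ and $y=\sigma_{t+1}$ and using~\eqref{eq:potential} proves statement~3.

\paragraph{Both types are present.}
Given the positions, $\sigma_t(u)$ has mean zero. It is independent of $\sigma_t(v)$ if $u$ and $v$ are more than $2tr$ apart. Hence $\E[(\sum_u\sigma_t(u))^2]\le n+4\pi t^2r^2n^2=o(n^2)$, which proves statement~4.

\paragraph{The constant $m_T$.}
Since $\rho_T>0$ on the unit disk, we have $m_T>\frac12$. The characteristic function $\chi$ of the uniform distribution on the unit disk is real and radial. It satisfies $\chi(\theta)=1-|\theta|^2/8+O(|\theta|^4)$ near $0$, $|\chi(\theta)|<1$ for $\theta\ne0$, and $\chi(\theta)=O(|\theta|^{-3/2})$ at infinity. By Fourier inversion, $\rho_T(z)=\E[\cos\langle\Xi,z\rangle]$, where $\Xi$ has density proportional to $\chi^{2T}$. By Laplace's method, $\sqrt T\,\Xi$ converges, together with its moments, to a centered Gaussian with covariance $2I$. Hence $1-\rho_T(z)\sim|z|^2/T$ as $T\to\infty$, uniformly for $0<|z|\le1$. We conclude that
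\[
1-m_T=\frac1{\pi^2}\int_{|z|\le1}\arccos\rho_T(z)\,\mathrm dz\sim\frac1{\pi^2}\sqrt{\frac2T}\int_{|z|\le1}|z|\,\mathrm dz=\frac{2\sqrt2}{3\pi\sqrt T}.
\]
This completes the proof of Theorem~\ref{thm:main}.\qed

\section{Erd\H{o}s--R\'enyi Graphs}\label{sec:er}

Without geometry, the fraction of monochrome edges also jumps, but the jump is due to consensus. We show this for a model with two blocks of $n/2$ vertices each. For a fixed $\alpha\in[0,1]$, a pair is an edge with probability $(1+\alpha)d/n$ within a block and $(1-\alpha)d/n$ across the blocks, independently. For $\alpha=0$, this is an Erd\H{o}s--R\'enyi graph. That case is included for comparison and is not claimed as new, cf.~\cite{CKLT,FKM,GS}.

\begin{theorem}
Fix $T\ge2$, and let $d^{T-1}\ll n\ll d^T$. After each round $t<T$, the expected fraction of monochrome edges is $\frac12+o(1)$. After round $T$, w.h.p.\ all but $o(n)$ vertices of each block have the same type. The types of the two blocks differ with probability $\frac2\pi\arctan(\alpha^T)+o(1)$. For $\alpha=0$, w.h.p.\ both equal the initial majority type.
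\end{theorem}
\begin{proof}
The graph is balanced and its number of edges is concentrated, so the first claim follows from Corollary~\ref{cor:edge}(a). Let $\sqrt n\,X$ be the sum of all initial types, and let $\sqrt n\,Y$ be the difference between the sums over the two blocks. The entries of $P^T$ are $(1\pm\alpha^T)/n+O(n^{-2})$. Hence
\[
\sqrt n\,(P^T\sigma_0)(v)=X\pm\alpha^TY+o(1),
\]
where the sign depends on the block of $v$. The pair $(X,Y)$ converges to two independent standard Gaussians. By Corollary~\ref{cor:edge}(b), almost all vertices of the two blocks take the types $\sgn(X+\alpha^TY)$ and $\sgn(X-\alpha^TY)$, respectively. These differ if $|X|<\alpha^T|Y|$ and agree if $|X|>\alpha^T|Y|$. The former event has limiting probability $\frac2\pi\arctan(\alpha^T)$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BCOTT} I.~Benjamini, S.-O.~Chan, R.~O'Donnell, O.~Tamuz, and L.-Y.~Tan. Convergence, unanimity and disagreement in majority dynamics on unimodular graphs and random graphs. \emph{Stochastic Process.\ Appl.}, 126, 2016.
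\bibitem{BL} M.~Bierwirth and J.~Lengler. Stable boundaries of opinion dynamics in heterogeneous spatial complex networks. arXiv:2603.09485, 2026.
\bibitem{BFKM} T.~Bl\"asius, T.~Friedrich, M.~S.~Krejca, and L.~Molitor. The Flip Schelling Process on random geometric and Erd\H{o}s--R\'enyi graphs. arXiv:2102.09856, 2021. Conference version: The impact of geometry on monochrome regions in the Flip Schelling Process, \emph{ISAAC}, 2021.
\bibitem{BBLM} S.~Boucheron, O.~Bousquet, G.~Lugosi, and P.~Massart. Moment inequalities for functions of independent random variables. \emph{Ann.\ Probab.}, 33, 2005.
\bibitem{BIKK} C.~Brandt, N.~Immorlica, G.~Kamath, and R.~Kleinberg. An analysis of one-dimensional Schelling segregation. In \emph{STOC}, 2012.
\bibitem{CKLT} D.~Chakraborti, J.~H.~Kim, J.~Lee, and T.~Tran. Majority dynamics on sparse random graphs. \emph{Random Structures Algorithms}, 63, 2023.
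\bibitem{Cha} S.~Chatterjee. Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probab.\ Theory Related Fields}, 143, 2009.
\bibitem{DJW} I.~Dumitriu, M.~Ju, and H.-X.~Wang. Majority dynamics on assortative sparse stochastic block models. arXiv:2607.24652, 2026.
\bibitem{FKM} N.~Fountoulakis, M.~Kang, and T.~Makai. Resolution of a conjecture on majority dynamics: Rapid stabilization in dense random graphs. \emph{Random Structures Algorithms}, 57, 2020.
\bibitem{GS} G.~Goel and A.~Sah. Majority dynamics on sparse random graphs. arXiv:2609.14957, 2026.
\bibitem{GO} E.~Goles and J.~Olivos. Periodic behaviour of generalized threshold functions. \emph{Discrete Math.}, 30, 1980.
\bibitem{HLR} M.~Hairer, K.~L\^e, and T.~Rosati. The Allen--Cahn equation with generic initial datum. \emph{Probab.\ Theory Related Fields}, 186, 2023.
\bibitem{HS} N.~Holden and S.~Sheffield. Scaling limits of the Schelling model. \emph{Probab.\ Theory Related Fields}, 176, 2020.
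\bibitem{IKLZ} N.~Immorlica, R.~Kleinberg, B.~Lucier, and M.~Zadomighaddam. Exponential segregation in a two-dimensional Schelling model with tolerant individuals. In \emph{SODA}, 2017.
\bibitem{KM} Y.~Kanoria and A.~Montanari. Majority dynamics on trees and the dynamic cavity method. \emph{Ann.\ Appl.\ Probab.}, 21, 2011.
\bibitem{OJK} T.~Ohta, D.~Jasnow, and K.~Kawasaki. Universal scaling in the motion of random interfaces. \emph{Phys.\ Rev.\ Lett.}, 49, 1982.
\bibitem{OF} H.~Omidvar and M.~Franceschetti. Self-organized segregation on the grid. \emph{J.\ Stat.\ Phys.}, 170, 2018.
\bibitem{Pen} M.~D.~Penrose. Connectivity of soft random geometric graphs. \emph{Ann.\ Appl.\ Probab.}, 26, 2016.
\bibitem{Pit} J.~Pitman. Probabilistic bounds on the coefficients of polynomials with only real zeros. \emph{J.\ Combin.\ Theory Ser.~A}, 77, 1997.
\bibitem{Sch} T.~C.~Schelling. Dynamic models of segregation. \emph{J.\ Math.\ Sociol.}, 1, 1971.
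\end{thebibliography}

\end{document}
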